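\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}
\title{A Complexity Dichotomy for Approximate Projection onto Irreducible Tensor Formats and Their Tangent Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A complexity dichotomy for projection onto tensor formats}
\institute{}
\maketitle

\begin{abstract}
A tensor format is a family of closed sets of real tensors of fixed order $d\ge3$, one for each size, that is preserved by linear maps acting on the modes. The complexity of projection is determined for every format that consists of irreducible algebraic varieties or has bounded multilinear rank. Either the format constrains at most the rank of one unfolding, so that a truncated SVD gives the projection, or the distance to it is NP-hard to approximate with inverse-polynomial accuracy. Under the exponential time hypothesis, more is shown for the hard formats that are not Zariski closures of sums of matrix formats: at some point, no polynomial-time approximate projection onto the tangent cone satisfies an angle condition independent of the size. For the tensor-train variety studied by Vermeylen, Olikier, and Van Barel (2023), this happens exactly at the points where both ranks are deficient.
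\end{abstract}

\section{Introduction}
Line-search methods on sets of low-rank tensors obtain their directions by projecting the negative gradient onto a tangent cone \cite{SU}. Let $\cP_{\mathcal C}$ denote the projection onto a closed cone $\mathcal C$ in the Frobenius norm. An \emph{approximate projection} with constant $\omega\in(0,1]$ maps every $Y$ to some $\tilde Y\in\mathcal C$, nonzero unless $\|\cP_{\mathcal C}Y\|=0$, that satisfies the \emph{angle condition}
\begin{equation}
\label{eq:angle}
\langle Y,\tilde Y\rangle\ge\omega\,\|\cP_{\mathcal C}Y\|\,\|\tilde Y\|.
\end{equation}
For matrices of bounded rank, an SVD gives $\omega=1$. For $n_1\times n_2\times n_3$ tensors of tensor-train (TT) rank at most $(k_1,k_2)$, Vermeylen, Olikier, and Van Barel \cite{VOV} improved a bound of Kutschan \cite{Kutschan} to
\begin{equation}
\label{eq:VOV}
\omega=\sqrt{\max\left\{\frac{k_1-r_1}{n_1-r_1},\frac{k_2-r_2}{n_3-r_2}\right\}}
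\end{equation}
at a point of TT-rank $(r_1,r_2)\ne(k_1,k_2)$. This constant tends to zero as $n_1$ and $n_3$ grow. Approximate projections are also used for higher-order tensor trains \cite{VV} and for the Tucker format \cite{GPY}. In this paper, we ask whether some other format, possibly one that has not been proposed yet, behaves as well as matrices do.

Fix $d\ge3$. A \emph{restriction} of a tensor $X$ of order $d$ is a tensor $A\cdot X:=(A_1\otimes\dots\otimes A_d)X$, where $A_1,\dots,A_d$ are matrices of compatible sizes. A \emph{format} $\cV$ assigns to every size $\bn=(n_1,\dots,n_d)$ a nonempty closed set $\cV(\bn)\subseteq\R^{n_1\times\dots\times n_d}$ such that
\begin{equation}
X\in\cV\quad\Longrightarrow\quad A\cdot X\in\cV\ \text{ for all } A.
\end{equation}
It is \emph{proper} if it omits some tensor, \emph{bounded} if its elements have uniformly bounded multilinear rank, \emph{algebraic} if every $\cV(\bn)$ is a real algebraic set, and \emph{irreducible} if every $\cV(\bn)$ is an irreducible real algebraic set. For fixed ranks, the Tucker, TT, and hierarchical formats are bounded and irreducible. The closures of the CP, tensor-ring, and PEPS models are bounded. The Zariski closure of any polynomially parametrized model that is preserved by restrictions is irreducible.

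A \emph{cut} is a nonempty set $S\subsetneq\{1,\dots,d\}$, identified with its complement. Let $\cM_S$ consist of the tensors whose unfolding along $S$ has rank at most one. For a list of cuts $\bS=(S_1,\dots,S_k)$, $k\ge0$, the Zariski closure of
\begin{equation}
\cM_\bS:=\cM_{S_1}+\dots+\cM_{S_k}
\end{equation}
is called a \emph{sum format}. If all cuts coincide, then it only requires one unfolding to have rank at most $k$, and it is called a \emph{matrix format}.

We prove the following for every proper format that is irreducible or bounded.
\begin{itemize}
\item Unless it is a matrix format, the distance to it is NP-hard to approximate with inverse-polynomial accuracy. Thus, if $\mathrm P\ne\mathrm{NP}$, matrix formats are the only ones among these formats for which $\omega=1-\varepsilon$ can be reached on all tangent cones in time polynomial in the input length and $1/\varepsilon$ (Theorem~\ref{thm:NP}).
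\item Unless it is a sum format, it has a point at which no size-independent $\omega>0$ can be reached in polynomial time, assuming the exponential time hypothesis (ETH) (Theorem~\ref{thm:ETH}).
\end{itemize}
The format, including its ranks, is fixed in these statements.

Hillar and Lim \cite{HL} proved that best rank-one approximation is NP-hard, and constant-factor hardness of the spectral norm under ETH follows from \cite{HM,BBHKSZ}. Further lower bounds for the CP model are given in \cite{Hastad,SWZ}. Other models are usually called hard because they contain rank one as a special choice of their ranks \cite{Lim}. For a concrete model such as TT, larger fixed ranks can be handled by appending a large diagonal block. A general format, however, has no rank that could be used up in this way, and its elements can have unbounded multilinear rank. To our knowledge, no classification over a general class of formats was known.

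The proof starts from a feature of the parametrization in \cite[Lemma~2]{VOV}: its term $U_1\cdot Z_2\cdot V_3$ ranges over a smaller TT format. Every format has such a smaller format inside each of its tangent cones. We show that, in the hard cases, a suitable point and a suitable grouping of the modes lead to one of two basic problems.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} contains the reduction and the two theorems. Section~\ref{sec:TT} returns to the variety of \cite{VOV}.

\section{Preliminaries}
\label{sec:prelim}
We fix notation in Section~\ref{subsec:formats}, describe the format contained in a tangent cone in Section~\ref{subsec:cone}, and prove two error bounds in Section~\ref{subsec:error}.

\subsection{Formats and Projections}
\label{subsec:formats}
We write $|\bn|:=n_1\cdots n_d$ and identify a tensor with a multilinear form $X(z_1,\dots,z_d)$. Restrictions are then linear substitutions, and the block-diagonal tensor $X\oplus Z$ is a sum of forms in disjoint variables. Tensors of size $(n_1,n_2,n_3,1,\dots,1)$ are identified with third-order tensors, whose \emph{slices} are always taken along mode~2. A restriction $A\cdot X$ is a \emph{compression} if $\|A_i\|_2\le1$ for all $i$.

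Every $\cV(\bn)$ is a closed cone. Hence,
\begin{equation}
\label{eq:support}
\|Y\|_\cV:=\max_{X\in\cV,\ \|X\|\le1}\langle Y,X\rangle=\|\cP_\cV Y\|,\qquad \dist(Y,\cV)^2=\|Y\|^2-\|Y\|_\cV^2 .
\end{equation}
Compressions do not increase $\|Y\|_\cV$ or $\dist(Y,\cV)$, and padding with zeros does not change them. The tensors of rank at most one give the spectral norm $\|Y\|_\sigma$, and they belong to every nonzero format. If $\cW$ is a nonzero format with multilinear ranks at most $r$, then
\begin{equation}
\label{eq:equiv}
\|Y\|_\sigma\le\|Y\|_\cW\le\rho\|Y\|_\sigma,\qquad \rho:=\max\{\|B\|_\cW\mid B\in\R^{r\times\dots\times r},\ \|B\|_\sigma\le1\}.
\end{equation}
The upper bound follows by compressing $Y$ to the subspaces spanned by the fibers of a maximizer in \eqref{eq:support}.

We work with dense rational inputs in the Turing model. A format is \emph{tractable} if $\dist(Y,\cV)$, or equivalently $\|Y\|_\cV$, can be computed with error at most $\varepsilon\|Y\|$ in time polynomial in the input length and $1/\varepsilon$. An approximate projection yields the number $\langle Y,\tilde Y\rangle/\|\tilde Y\|$, which lies between $\omega\|\cP_{\mathcal C}Y\|$ and $\|\cP_{\mathcal C}Y\|$. Our lower bounds use only this number, up to an inverse-polynomial multiple of $\|Y\|$, so they also cover algorithms that round their output.

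We use the \L{}ojasiewicz inequality in the following form \cite[Corollary~2.6.7]{BCR}: if $f$ and $g$ are continuous semialgebraic functions on a closed ball and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$. The next lemma rests on an argument of Flanders \cite{Flanders}; see \cite{BCLSZ} for order three.

\begin{lemma}
\label{lem:flanders}
Let $Z$ have order $p\ge2$. If every matrix obtained by contracting $p-2$ modes of $Z$ with vectors has rank at most $r$, then the multilinear ranks of $Z$ are at most $r^{p-1}$.
\end{lemma}

\begin{proof}
We treat mode~1 by induction on $p$, the case $p=2$ being trivial. Let $F_v$ be the mode-1 unfolding of $Z(\cdot,\dots,\cdot,v)$, and let $F_{v_0}$ have maximal rank $s\le r^{p-2}$. Every $F_v$ maps $\ker F_{v_0}$ into the range of $F_{v_0}$, since otherwise $F_{v_0+\eta v}$ has larger rank for small $\eta\neq0$. Let $y_1,\dots,y_s$ be coordinate vectors spanning a complement of $\ker F_{v_0}$. Then the ranges of all $F_v$ lie in the sum of the ranges of the $s$ maps $v\mapsto F_vy_j$, each of which has rank at most $r$. \qed
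\end{proof}

\subsection{The Trailing Block of the Tangent Cone}
\label{subsec:cone}
The tangent cone $T_X\cV$ consists of the limits of sequences $G_\nu$ such that $X+t_\nu G_\nu\in\cV$ for some $t_\nu\downarrow0$. In particular, $T_0\cV=\cV$. Given $X\in\cV$, define
\begin{equation}
\cV_X:=\{Z\mid X\oplus Z\in\cV\}.
\end{equation}
This is a format, which is algebraic if $\cV$ is. If $G$ has the size of a padded tensor $X\oplus0$, then $G^\square$ denotes its \emph{trailing block}, i.e., the block in the position of $0$.

\begin{lemma}
\label{lem:cone}
If $X\oplus0+tG\in\cV$ with $t\in(0,1]$, then
\begin{equation}
\label{eq:scaling}
\dist(X\oplus G^\square,\cV)\le t^{1/d}\|G\|.
\end{equation}
Moreover, for all $Y$,
\begin{equation}
\label{eq:cone}
\|\cP_{T_{X\oplus0}\cV}(0\oplus Y)\|=\|Y\|_{\cV_X}.
\end{equation}
\end{lemma}

\begin{proof}
In every mode, multiply the trailing coordinates by $t^{-1/d}$. This restriction fixes $X$, maps $tG^\square$ to $G^\square$, and multiplies the other blocks of $tG$ by at most $t^{-(d-1)/d}$. This proves \eqref{eq:scaling}. Since $\cV$ is closed, it follows that $G^\square\in\cV_X$ for all $G\in T_{X\oplus0}\cV$. Conversely, $0\oplus Z\in T_{X\oplus0}\cV$ for all $Z\in\cV_X$. The first formula in \eqref{eq:support} holds for every closed cone and gives \eqref{eq:cone}. \qed
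\end{proof}

We also need to group modes. Let $\pi=\{B_1,\dots,B_p\}$ be a partition of $\{1,\dots,d\}$. For a format $\cU$, let $\cU^\pi$ consist of the tensors $Z$ of order $p$ such that $(L_1\otimes\dots\otimes L_p)Z\in\cU$ for all linear maps $L_b$ from mode $b$ of $Z$ to a space of tensors with modes $B_b$. Then $\cU^\pi$ is a format of order $p$, algebraic if $\cU$ is. It is nonzero if and only if $\cU$ contains every product of $p$ forms with modes $B_1,\dots,B_p$. For the partition into singletons, $\cU^\pi=\cU$.

\subsection{Two Error Bounds}
\label{subsec:error}
The first basic problem is the projection onto a bounded format. The second one concerns the set $\cL$ of \emph{complex} third-order tensors of the form
\begin{equation}
\label{eq:L}
u(z_1)M(z_2,z_3)+M'(z_1,z_2)w(z_3),
\end{equation}
and the subset $\cL^\R$ obtained with real $u$, $M$, $M'$, and $w$. In both cases, the distance is controlled by compressions of bounded size. Let $\delta_N(Z,\cW)$ be the largest distance to $\cW$ of a real compression of $Z$ with all dimensions at most $N$.

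\begin{lemma}
\label{lem:error}
Let $Z$ be a real tensor of order $p$ and size $\bn$, with $\|Z\|\le1$.
\begin{enumerate}
\item[(a)] If $\cW$ is a format with multilinear ranks less than $N$, then
\[\dist(Z,\cW)\le(p+1)\,|\bn|\,\delta_N(Z,\cW)^{1/N}.\]
\item[(b)] If $p=3$, then $\dist(Z,\cL)\le6\,|\bn|\,\delta_{10}(Z,\cL)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\delta:=\delta_N(Z,\cW)\le1$. Every $N\times N$ submatrix of a single-mode unfolding of $Z$ is within $\delta$ of a singular matrix, so its determinant is at most $\delta$ in modulus. There are at most $|\bn|^N$ such submatrices. By the Cauchy--Binet formula, the $N$th singular value of the unfolding is at most $|\bn|^{1/2}\delta^{1/N}$. Projecting every mode onto its $N-1$ dominant singular vectors therefore moves $Z$ by at most $p|\bn|\delta^{1/N}$. The result is within $\delta$ of $\cW$.

(b) Let $\delta:=\delta_{10}(Z,\cL)$ and assume $Z\ne0$. Let $\tau\le1$ be the maximum of the second singular value of $Z(\cdot,v,\cdot)$ over real unit vectors $v$. It suffices to prove
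\begin{equation}
\label{eq:twobounds}
\dist(Z,\cL)\le2|\bn|^{1/2}\tau\qquad\text{and, if }\tau>0,\qquad\dist(Z,\cL)\le16|\bn|\delta/\tau .
\end{equation}

Let $Z(u,v,w)=\sigma:=\|Z\|_\sigma$ with real unit vectors, and let $u'\perp u$, $v'\perp v$, $w'\perp w$ be real unit vectors. By optimality, $Z(u',v,w)=Z(u,v',w)=Z(u,v,w')=0$ and $|Z(u',v,w')|\le\tau$. The matrices $Z(\cdot,v\pm v',\cdot)$, compressed to $(u,u')$ and $(w,w')$, have determinants
\[
\sigma\big(Z(u',v,w')\pm Z(u',v',w')\big)-Z(u,v',w')Z(u',v',w),
\]
both of modulus at most $2\sigma\tau$. Subtracting gives $|Z(u',v',w')|\le2\tau$. Hence the part of $Z$ orthogonal to $u$ in mode~1 and to $w$ in mode~3 has norm at most $2|\bn|^{1/2}\tau$. The remaining part belongs to $\cL$, which proves the first bound.

For complex $u$ and $w$, let $u\wedge Z\wedge w$ be the array with entries
\[
u_iw_jZ_{i'lj'}-u_{i'}w_jZ_{ilj'}-u_iw_{j'}Z_{i'lj}+u_{i'}w_{j'}Z_{ilj}\qquad(i<i',\ j<j').
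\]
For unit $u$ and $w$, its norm is the distance from $Z$ to the tensors \eqref{eq:L} with these $u$ and $w$. Let $v_0$ attain $\tau$, and let $U$ and $W$ be the complexified dominant two-dimensional left and right singular subspaces of $K:=Z(\cdot,v_0,\cdot)$. The entries above define linear functionals on the four-dimensional space $U\otimes W$. Select among them a basis of their span that has maximal volume. By Cramer's rule, every entry is a combination of the at most four selected ones with coefficients of modulus at most one.

Compress $Z$ orthogonally to the spaces spanned by $U$, $v_0$, $W$, and the coordinate vectors occurring in the selected entries. These have dimension at most $10$. The result is thus within $\delta$ of a tensor \eqref{eq:L} with unit factors $u'$ and $w'$, and the selected entries of $u'\wedge Z\wedge w'$ have modulus at most $\delta$. Choose a unit $y\in W$ with $w'^\top y=0$. Then $Ky\in U$ has norm at least $\tau$ and is within $\delta$ of $\CC u'$. Hence there is a unit $u\in U$ with $\|u-u'\|\le\sqrt2\,\delta/\tau$, and likewise a unit $w\in W$ with $\|w-w'\|\le\sqrt2\,\delta/\tau$. The selected entries of $u\wedge Z\wedge w$ have modulus at most $4\delta/\tau$, so all of its at most $|\bn|^2$ entries have modulus at most $16\delta/\tau$. This proves the second bound. \qed
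\end{proof}

\section{The Proposed Reduction}
\label{sec:main}
In this section, we prove four propositions and deduce Theorems~\ref{thm:NP} and~\ref{thm:ETH} from them. Propositions~\ref{prop:structure} and~\ref{prop:sum} locate a basic problem in a tangent cone. Proposition~\ref{prop:transfer} embeds it with polynomial overhead, and Proposition~\ref{prop:hard} shows that it is hard.

\subsection{The Structure of Irreducible Formats}
For a nonempty set of modes $S$, let $D_{S,m}:=\sum_{l=1}^m\prod_{i\in S}z_{i,l}$ be the diagonal form. Every tensor with modes $S$ and at most $m$ entries is a restriction of $D_{S,m}$. For a list of cuts $\bS$, define
\[
X_{\bS,m}:=\bigoplus_{j=1}^kD_{S_j,m}\,D_{S_j^{\mathrm c},m}\in\cM_\bS,
\]
with $X_{\bS,m}:=0$ if $k=0$. Every element of $\cM_\bS$ is a restriction of $X_{\bS,m}$ for all large $m$.

Adjoining new variables to a fixed tensor is the shift technique of Draisma \cite{Draisma}; see also \cite{BDES}. The use of large diagonal forms is an elementary instance of the universality of tensors of high strength \cite{KZ,BDDE}. The following proof borrows these ideas but does not rely on those results.

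\begin{proposition}
\label{prop:structure}
Let $\cV$ be a proper irreducible format that is not a sum format. Then there exist $X\in\cV$ with entries in $\{0,1\}$ and a partition $\pi$ with at least three blocks such that $(\cV_X)^\pi$ is nonzero and bounded.
\end{proposition}

\begin{proof}
A tensor with at most $k$ entries belongs to $\cM_\bS$ for every list of length $k$. Since $\cV$ is proper, there is a longest list $\bS=(S_1,\dots,S_k)$ such that $\cM_\bS\subseteq\cV$. For every cut $S$, some element of $\cM_\bS+\cM_S$ is not in $\cV$. Hence, for $m_0$ large enough and $X:=X_{\bS,m_0}$, the format $\cV_X$ contains no $\cM_S$.

We show below that $\cV_X$ is nonzero. Assuming this, let $\pi$ have the fewest blocks among the partitions such that $\cW:=(\cV_X)^\pi$ is nonzero. It has at least three blocks, because $\cV_X$ contains no $\cM_S$. The matrices obtained by contracting all but two given modes of elements of $\cW$ have bounded rank. Otherwise, $\cW$ would contain all matrices in these two modes, and the two corresponding blocks of $\pi$ could be merged. By Lemma~\ref{lem:flanders}, $\cW$ is bounded.

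It remains to prove that $\cV_X$ is nonzero. If $k=0$, then $\cV_X=\cV$, which is not the zero format since that is a sum format. Let $k\ge1$. The complex Zariski closure $\cV^\CC$ of $\cV$ is irreducible in each size, is preserved by complex restrictions, and has $\cV$ as its set of real points.

\emph{Step 1: a normal direction.} Take $m\ge d+1+m_0+(km_0+1)^d$ so large that $\cV$ differs from the Zariski closure of $\cM_\bS$ in the size of $X_{\bS,m}$. Let $\Phi(q):=\sum_ja_jb_j$, where $q=(a_1,b_1,\dots,a_k,b_k)$ and $a_j$, $b_j$ are complex forms with modes $S_j$, $S_j^{\mathrm c}$. Then $X_{\bS,m}=\Phi(q^0)$, where $q^0$ consists of $2k$ diagonal forms in disjoint variables. The range $T$ of the derivative of $\Phi$ at $q^0$ is the space of $d$-linear forms in the ideal $I$ generated by $q^0$.

The complement of a proper subvariety of an irreducible complex variety is dense in the Euclidean topology. Thus, $X_{\bS,m}$ is a limit of tensors $F^\nu\in\cV^\CC$ outside the image of $\Phi$. The map $(q,R)\mapsto\Phi(q)+R$, with $R\in T^\perp$, is a submersion at $(q^0,0)$. After passing to a subsequence, we can therefore write
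\begin{equation}
\label{eq:normal}
F^\nu=\Phi(q^\nu)+t_\nu R^\nu,\qquad q^\nu\to q^0,\quad t_\nu\downarrow0,\quad R^\nu\to R,
\end{equation}
where $R^\nu$ and $R$ are unit vectors of $T^\perp$. In particular, $R\notin I$.

\emph{Step 2: a sparse zero.} Call the variables of one monomial of a form in $q^0$ a \emph{group}. Choose a monomial order in which the first monomial of each form is leading. These leading monomials are pairwise coprime and squarefree, so $q^0$ is a Gr\"obner basis of a radical ideal. Let $\bar R\ne0$ be the remainder of $R$, and let $\mu$ be a monomial of $\bar R$. Set to zero all groups except the first ones and those meeting $\mu$. The truncated forms are still a Gr\"obner basis of a radical ideal, and the truncation of $\bar R$ is still a nonzero remainder. By the Nullstellensatz, there is a point $\xi$ with
\[
q^0(\xi)=0,\qquad R(\xi)=\bar R(\xi)\ne0,
\]
supported on at most $d+1$ groups of each form.

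\emph{Step 3: a substitution.} Let $y$ consist of the variables of $X$ and of one trailing variable $y_{i,*}$ in each mode $i$. Write $X\oplus0=\Phi(\bar q)$, where $\bar q$ consists of the diagonal forms of $X$. Given $\eta\ne0$, we define a substitution $z_i=A_iy_i$ by treating the groups of each form of $q^0$, say with modes $S$, as follows.
\begin{itemize}
\item In the groups supporting $\xi$, substitute $\xi_{i,l}\,y_{i,*}$ for $z_{i,l}$.
\item In $m_0$ further groups, substitute the variables of the matching form of $\bar q$.
\item For every monomial $\prod_{i\in S}y_{i,l_i}$, take one further group. Substitute $0$ for its variable of mode $\min S$, and $\eta y_{i,l_i}$ for its variable of each other mode $i$.
\item Substitute $0$ in the remaining groups.
\end{itemize}
Then $q^0\circ A=\bar q$. Perturbing the zero in a group of the third kind adds a multiple of the corresponding monomial to one form and leaves the others unchanged. Hence $A'\mapsto q^0\circ A'$ is a submersion at $A$. The trailing entry $c$ of $R\circ A$ equals $R(\xi+O(\eta))$, and we fix $\eta$ so small that $c\ne0$.

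By the implicit function theorem, there are $A^\nu\to A$ such that $q^\nu\circ A^\nu=\bar q$ for large $\nu$. By \eqref{eq:normal},
\[
F^\nu\circ A^\nu=X\oplus0+t_\nu\,R^\nu\circ A^\nu\in\cV^\CC .
\]
The proof of \eqref{eq:scaling} applies to $\cV^\CC$ and gives $X\oplus c\in\cV^\CC$ in the limit. Rescaling one trailing variable gives $X\oplus1\in\cV$. \qed
\end{proof}

For sum formats, we use the zero set that defines the geometric rank \cite{KMZ}, but we record its multidegree and not only its codimension. We need two standard facts.

First, give the variables of mode $i$ the degree $h_i$. A multihomogeneous ideal of codimension $k$ then has a \emph{multidegree}, which is a nonzero form of degree $k$ in the $h_i$ with nonnegative integer coefficients \cite[\S8.5]{MS}. It depends only on the Hilbert function and gives the usual degree when all $h_i$ equal one. It is the sum of the multidegrees of the components of codimension $k$, with positive integer multiplicities. It is multiplicative for varieties in disjoint variables, and for a regular sequence it is the product of the degrees.

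Second, a local complete intersection that is regular in codimension at most three is factorial \cite[Expos\'e~XI, Corollaire~3.14]{SGA2}. Applied at the origin, this shows that every multihomogeneous prime of height one in a multigraded complete intersection with that regularity has a single multihomogeneous generator.

\begin{proposition}
\label{prop:sum}
Let $\cV$ be a sum format that is not a matrix format. After renumbering the modes, there exists $X\in\cV$ with entries in $\{0,1\}$ such that $\cL^\R\subseteq\cV_X\subseteq\cL$ in every size $(n_1,n_2,n_3,1,\dots,1)$.
\end{proposition}

\begin{proof}
Let $\cV$ be defined by $(S_1,\dots,S_k)$, where the last two cuts differ. At least three of the four intersections of their sides are nonempty. We can thus renumber the modes and choose the sides so that $2\notin S_j$ for all $j$, $1\in S_{k-1}\setminus S_k$, and $3\in S_k\setminus S_{k-1}$. Let $m:=k+1$, and let
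\[
X:=X_{(S_1,\dots,S_{k-2}),m}=\sum_{j=1}^{k-2}a_jb_j,\qquad a_j=D_{S_j,m},\quad b_j=D_{S_j^{\mathrm c},m},
\]
padded with zeros so that each mode has at least $k$ variables. The two terms of \eqref{eq:L} factor along $S_{k-1}$ and $S_k$, so $\cL^\R\subseteq\cV_X$.

Suppose that $F:=X\oplus Z\in\cV$ and $Z\notin\cL$. Let $Z_l(z_1,z_3)$ be the slices of $Z$, and let $\zeta_4,\dots,\zeta_d$ be its variables in the modes of dimension one. A common irreducible factor of the slices, if there is one, is a bilinear form of rank at least three. Indeed, a linear factor or a bilinear factor of rank two would give $Z\in\cL$.

\emph{Step 1: a limit ideal.} The tensor $F$ is a limit of complex tensors $\sum_{j=1}^ka_j^\nu b_j^\nu$, with $a_j^\nu$ having modes $S_j$. We may assume that $a_1^\nu,\dots,a_k^\nu$ is a regular sequence, since this condition is Zariski open and holds for monomials in disjoint variables. The ideals generated by these sequences in the variables of the modes other than~2 have the same Hilbert function. Along a diagonal subsequence, each of their graded pieces converges in its Grassmannian. The limits form an ideal $J$ with that Hilbert function. Thus, $J$ has codimension $k$ and multidegree $\prod_{j=1}^kh_{S_j}$, where $h_S:=\sum_{i\in S}h_i$. Moreover, $J$ contains the derivatives of $F$ with respect to the variables of mode~2, namely
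\[
a_j\,\frac{\partial b_j}{\partial z_{2,l}}\quad(j\le k-2)\qquad\text{and}\qquad\zeta_4\cdots\zeta_d\,Z_l .
\]

\emph{Step 2: its components.} Let $C$ be a component of codimension $k$ of the zero set of $J$. If some $a_j$ did not vanish on $C$, then $m>k$ monomials in disjoint variables would, which is impossible. Hence $C$ lies in the irreducible variety $\Sigma$ defined by $a_1=\dots=a_{k-2}=0$, whose multidegree is $H:=\prod_{j\le k-2}h_{S_j}$. There are two cases.

In the first case, some $f$ vanishes on $C$, where $f$ is a $\zeta_i$ or a common irreducible factor of the slices. The forms $a_1,\dots,a_{k-2},f$ have disjoint variables. Each is linear or defines a hypersurface whose singular locus has codimension at least five in it. By factoriality, the ideal of $C$ is generated by these forms and one more multihomogeneous polynomial $g$. The multidegree of $C$ is $H\deg f\deg g$, where $\deg f$ is $h_i$ with $i\ge4$ or $h_1+h_3$.

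In the second case, all slices vanish on $C$, and $C$ lies over a component $C_0\subseteq\CC^{n_1+n_3}$ of their zero set that has codimension at least two. By dimension, $C_0$ has codimension two and $C$ is the set of all points of $\Sigma$ lying over $C_0$. The multidegree of $C$ is $H$ times that of $C_0$.

\emph{Step 3: comparison.} Sum over the components with their multiplicities, divide by $H$, and then set $h_i:=0$ for $i\ge4$. The total $h_{S_{k-1}}h_{S_k}$ becomes $h_1h_3$. All coefficients are nonnegative, and a nonzero contribution of the first case would contain $h_1^2$ or $h_3^2$. Hence some $C_0$ has multidegree $h_1h_3$. It has degree one, so it is a linear space $\{u(z_1)=w(z_3)=0\}$. All slices then belong to the ideal generated by $u$ and $w$, which contradicts $Z\notin\cL$. \qed
\end{proof}

\subsection{An Embedding of Polynomial Size}
A format $\cU$ can be much larger than $\cU^\pi$. To isolate $\cU^\pi$, we tie the modes of each block together with a large diagonal tensor. Given $\pi=\{B_1,\dots,B_p\}$, $\bn=(n_1,\dots,n_p)$, and $m\ge1$, define the isometry
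\begin{equation}
\iota:=L_1\otimes\dots\otimes L_p,\qquad L_be_j:=\frac1{\sqrt m}\sum_{l=1}^m\ \bigotimes_{i\in B_b}e_{(j,l)},
\end{equation}
where $e_j$ and $e_{(j,l)}$ are the coordinate vectors of $\R^{n_b}$ and $\R^{n_bm}$. It maps $\cU^\pi$ into $\cU$, and it is rational if $m$ is a square.

\begin{proposition}
\label{prop:transfer}
Fix an algebraic format $\cV$, a point $X\in\cV$, a partition $\pi$, and $N\ge1$, and let $\cW:=(\cV_X)^\pi$. Given $\bn$ and $\varepsilon\in(0,1)$, the square $m$ and the integer $1/t$ can be chosen as fixed powers of $\lceil|\bn|/\varepsilon\rceil$ so that
\[
X\oplus0+tG\in\cV\ \text{ and }\ \|G\|\le1\quad\Longrightarrow\quad\delta_N(\iota^\top G^\square,\cW)\le\varepsilon .
\]
\end{proposition}

\begin{proof}
Let $\cU:=\cV_X$. The group $\Gamma:=\mathfrak S_s^d$ acts orthogonally on the $s$th tensor power of a space of tensors of order $d$, its $i$th factor permuting the $s$ copies of mode $i$. Call $\varphi\in\R[\Gamma]$ an \emph{identity} of degree $s$ if $\varphi H^{\otimes s}=0$ for all $H\in\cU$. Each entry of $\varphi H^{\otimes s}$ is an entry of $\varphi H'^{\otimes s}$ for a subtensor $H'$ of $H$ with at most $s$ indices in each mode.

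\emph{Step 1: the identities define $\cU$.} Let $H\notin\cU$. Some homogeneous polynomial, of degree $s$ say, vanishes on $\cU$ but not at $H$. After padding, all dimensions are at least $s$. The span $E$ of the $s$th tensor powers of the elements of $\cU$ of this size does not contain $H^{\otimes s}$. It is invariant under the product of the general linear groups of the modes. So is $E^\perp$, since these groups are closed under transposition. By Schur--Weyl duality, the orthogonal projection onto $E^\perp$ is given by some $\varphi\in\R[\Gamma]$. By the observation on subtensors, $\varphi$ is an identity in every size, and $\varphi H^{\otimes s}\ne0$.

\emph{Step 2: equations for $\cW$.} Let $\Gamma_\pi\cong\mathfrak S_s^p$ be the subgroup of tuples that are constant on the blocks of $\pi$. Let $\varphi_\pi$ be the part of $\varphi$ supported on $\Gamma_\pi$; it acts on powers of tensors of order $p$. We have
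\[
\varphi=\sum_\gamma\gamma\,(\gamma^{-1}\varphi)_\pi,
\]
where $\gamma$ runs over representatives of the left cosets of $\Gamma_\pi$. If $\varphi$ is an identity, then so is $\gamma^{-1}\varphi$. Furthermore, $\Gamma_\pi$ commutes with the linear maps in the definition of $\cU^\pi$. By Step~1, it follows that $Z\in\cW$ whenever $\varphi_\pi Z^{\otimes s}=0$ for all identities $\varphi$.

In size $N\times\dots\times N$, finitely many of these equations suffice. We apply the \L{}ojasiewicz inequality in that size. Since compressions commute with $\varphi_\pi$ and do not increase norms, we obtain
\begin{equation}
\label{eq:loj}
\delta_N(Z,\cW)\le C\max_\varphi\|\varphi_\pi Z^{\otimes s}\|^\alpha
\end{equation}
for $Z$ of any size with $\|Z\|\le1$. Here $\varphi$ runs over a fixed finite set of identities and $s$ is the degree of $\varphi$. The positive constants $C$ and $\alpha$, here and below, do not depend on $\bn$, $m$, or $t$.

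\emph{Step 3: the equations almost hold.} Let $H:=G^\square$, $Z:=\iota^\top H$, and let $\varphi$ be one of the identities in \eqref{eq:loj}. On the unit ball in size $s\times\dots\times s$, the \L{}ojasiewicz inequality gives $\|\varphi H'^{\otimes s}\|\le C\dist(X\oplus H',\cV)^\alpha$. Applying this to the subtensors of $H$ and using \eqref{eq:scaling}, we get
\begin{equation}
\label{eq:almost}
\|\varphi H^{\otimes s}\|\le C(|\bn|m)^{ds/2}\,t^{\alpha/d}.
\end{equation}

For $\gamma\in\Gamma_\pi$, we have $(\iota^\top)^{\otimes s}\gamma H^{\otimes s}=\gamma Z^{\otimes s}$. For $\gamma\notin\Gamma_\pi$, each entry of $(\iota^\top)^{\otimes s}\gamma H^{\otimes s}$ is the inner product of $H^{\otimes s}$ with a tensor product of $sp$ normalized diagonal tensors. At least one of these has modes in two different copies of $H$. Unfold along the cut that separates one of those copies from all other copies. Then $H^{\otimes s}$ becomes a matrix of rank and norm at most one. The product of diagonal tensors becomes a Kronecker product of matrices of spectral norm at most one, one of which has spectral norm $m^{-1/2}$. The entry is thus at most $m^{-1/2}$ in modulus. With \eqref{eq:almost}, this yields
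\[
\|\varphi_\pi Z^{\otimes s}\|\le C(|\bn|m)^{ds/2}\,t^{\alpha/d}+C|\bn|^{s/2}m^{-1/2}.
\]
In view of \eqref{eq:loj}, it suffices to choose first $m$ and then $1/t$ as sufficiently large powers of $\lceil|\bn|/\varepsilon\rceil$. \qed
\end{proof}

\subsection{The Dichotomy}
As in \cite{HL}, the source of hardness is the Motzkin--Straus theorem \cite{MoSt}: if a graph with vertices $1,\dots,n$ and edge set $E$ has clique number $\kappa$, then the maximum of $\sum_{\{i,j\}\in E}x_ix_j$ over the unit simplex is $(1-1/\kappa)/2$. The multiplicativity used in \eqref{eq:mult} below is known from the study of separable measurements \cite{HM}. We combine it with the tensors that are extremal for \eqref{eq:equiv}.

\begin{proposition}
\label{prop:hard}
\begin{enumerate}
\item[(a)] From a graph with $E\ne\emptyset$, one can compute in polynomial time a tensor $Y^-$ with entries in $\{0,\pm1\}$ such that
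\begin{equation}
\label{eq:Yminus}
\dist(Y^-,\cL)^2=\dist(Y^-,\cL^\R)^2=2|E|(n-1)^2-4(1-1/\kappa).
\end{equation}
\item[(b)] If a nonzero bounded format of order at least three is tractable, then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\{i,j\}\in E$, let $A_{ij}:=e_ie_j^\top+e_je_i^\top$, and define
\[
g(u,w):=\sum_{\{i,j\}\in E}(u^*A_{ij}u)(w^*A_{ij}w).
\]
We have $|u^*A_{ij}u|\le2|u_i||u_j|$. By the Cauchy--Schwarz inequality and the Motzkin--Straus theorem, the maximum of $g$ over complex unit vectors is $2(1-1/\kappa)$, and it is attained with $u=w$ real.

Let $Q_{ij}^\pm$ consist of $e_i\pm e_j$ and the $e_l$ with $l\ne i,j$, so that $\sum_{x\in Q_{ij}^\pm}xx^\top=I\pm A_{ij}$. Let $Y^+$ have one slice $xy^\top$ for each edge, each sign, and each $(x,y)\in Q_{ij}^\pm\times Q_{ij}^\pm$. Define $Y^-$ in the same way with $Q_{ij}^\pm\times Q_{ij}^\mp$.

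(a) For unit $u$ and $w$, the squared distance from $Y^-$ to the tensors \eqref{eq:L} with these factors is the following sum over the slices:
\[
\sum\|(I-uu^*)x\|^2\,\|(I-ww^*)y\|^2=2|E|(n-1)^2-2g(u,w).
\]
Minimizing gives \eqref{eq:Yminus}.

(b) For real unit vectors, $\|Y^+(u,\cdot,w)\|^2=2|E|+2g(u,w)$. Hence,
\begin{equation}
\label{eq:Yplus}
\|Y^+\|_\sigma^2=2|E|+4(1-1/\kappa).
\end{equation}
Let $\cW$ be the format. By giving all but three modes dimension one, we may assume that it has order three. Let $r$ and $\rho\ge1$ be as in \eqref{eq:equiv}, and let $\boxtimes$ denote the modewise Kronecker product. We claim that
\begin{equation}
\label{eq:extremal}
\max\{\|B\boxtimes Y^+\|_\cW\mid B\in\R^{r\times r\times r},\ \|B\|_\sigma\le1\}=\rho\,\|Y^+\|_\sigma .
\end{equation}
Since $\|Y^+\|_\sigma B$ is a compression of $B\boxtimes Y^+$, the left side is at least the right side. Conversely, unit vectors in modes 1 and 3 of $B\boxtimes Y^+$ are $r\times n$ matrices $U$ and $W$ of norm one, say with rows $u_a$ and $w_b$. If $\|B\|_\sigma\le1$, then summing over the slices $xy^\top$ gives
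\begin{equation}
\label{eq:mult}
\begin{split}
\|(B\boxtimes Y^+)(U,\cdot,W)\|^2&=\sum\|B(Ux,\cdot,Wy)\|^2\le\sum\|Ux\|^2\|Wy\|^2\\
&=\sum_{a,b}\|Y^+(u_a,\cdot,w_b)\|^2\le\|Y^+\|_\sigma^2 .
\end{split}
\end{equation}
Thus $\|B\boxtimes Y^+\|_\sigma\le\|Y^+\|_\sigma$, and \eqref{eq:equiv} completes the proof of \eqref{eq:extremal}.

The tensor $B$ ranges over a fixed convex body in dimension $r^3$, in which membership of rational points is decidable in polynomial time. A grid thus gives an $\varepsilon$-net of it in time polynomial in $1/\varepsilon$. The objective in \eqref{eq:extremal} is Lipschitz in $B$ with constant $\|Y^+\|$. If $\cW$ is tractable, then both $\rho$ and the left side of \eqref{eq:extremal} can be computed with any inverse-polynomial error in polynomial time. The possible values of \eqref{eq:Yplus} differ by at least $4/n^2$, so this determines the clique number. \qed
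\end{proof}

\begin{theorem}
\label{thm:NP}
Let $\cV$ be a proper format of order $d\ge3$ that is irreducible or bounded. If $\mathrm P\ne\mathrm{NP}$, then the following are equivalent:
\begin{enumerate}
\item[(i)] $\cV$ is a matrix format;
\item[(ii)] given rational $X\in\cV$, $Y$, and $\varepsilon\in(0,1)$, an approximate projection of $Y$ onto $T_X\cV$ with $\omega=1-\varepsilon$ can be computed in time polynomial in the input length and $1/\varepsilon$;
\item[(iii)] $\cV$ is tractable.
\end{enumerate}
\end{theorem}

\begin{proof}
For a matrix format, the projection onto $T_X\cV$ is given by orthogonal projections determined by the column and row spaces of an unfolding of $X$ and by one truncated SVD \cite[\S3]{SU}. Computing that SVD approximately gives (ii). Taking $X=0$ in (ii) gives (iii).

Now assume that $\cV$ is tractable and is not a matrix format. In particular, it is nonzero. By Proposition~\ref{prop:hard}(b), it is not bounded, so it is irreducible. If $\cV$ is not a sum format, take $X$ and $\pi$ from Proposition~\ref{prop:structure} and let $\cW':=\cW:=(\cV_X)^\pi$. If it is a sum format, take $X$ from Proposition~\ref{prop:sum}, let $\pi$ be the partition into singletons, let $\cW:=\cV_X$ and $\cW':=\cL$, and consider only sizes $(n_1,n_2,n_3,1,\dots,1)$.

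In both cases, Proposition~\ref{prop:transfer} and Lemma~\ref{lem:error} provide $m$ and $1/t$, polynomial in $|\bn|/\varepsilon$, such that
\begin{equation}
\label{eq:decode}
X\oplus0+tG\in\cV\ \text{ and }\ \|G\|\le1\quad\Longrightarrow\quad\dist(\iota^\top G^\square,\cW')\le\varepsilon .
\end{equation}
Let $Y$ be rational of size $\bn$ with $\|Y\|\le1/2$, and let $X\oplus0+tG$ be a point of $\cV$ nearest to $X\oplus t\iota Y$. Since $X\oplus0\in\cV$, we have $\|G\|\le2\|Y\|\le1$. Furthermore, $\|0\oplus\iota Y-G\|\ge\|Y-\iota^\top G^\square\|$, and $X\oplus t\iota Z\in\cV$ for all $Z\in\cW$. Therefore,
\begin{equation}
\label{eq:sandwich}
\dist(Y,\cW')-\varepsilon\le\frac1t\dist(X\oplus t\iota Y,\cV)\le\dist(Y,\cW).
\end{equation}
The tensor $X\oplus t\iota Y$ is rational, has polynomial size, and has norm at most $\|X\|+1$. The middle term can thus be computed with error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

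In the first case, \eqref{eq:sandwich} shows that $\cW$ is tractable, and Proposition~\ref{prop:hard}(b) applies. In the second case, taking for $Y$ a rational multiple of $Y^-$ determines the clique number by \eqref{eq:Yminus}. Both cases give $\mathrm P=\mathrm{NP}$. \qed
\end{proof}

For the second theorem, we use the following result \cite[Theorems~2.5 and~9.4]{BBHKSZ}, which builds on \cite{HM}: under ETH, no polynomial-time algorithm approximates the norm $\|A\|_{2\to4}$ of a matrix within any constant factor. If $A$ has rows $a_l$, then the tensor with slices $a_la_l^\top$ has spectral norm $\|A\|_{2\to4}^2$. The same conclusion thus holds for the spectral norm of tensors of any order $p\ge3$.

\begin{theorem}
\label{thm:ETH}
Let $\cV$ be a proper format of order $d\ge3$ that is irreducible or bounded and is not a sum format. Under ETH, there exists $X\in\cV$ with entries in $\{0,1\}$ such that no polynomial-time approximate projection onto the cones $T_{X\oplus0}\cV$ satisfies \eqref{eq:angle} with a constant $\omega>0$ independent of the size.
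\end{theorem}

\begin{proof}
If $\cV$ is bounded, take $X=0$ and use \eqref{eq:equiv}. Otherwise, take $X$, $\pi$, and $\cW=(\cV_X)^\pi$ from Proposition~\ref{prop:structure}. Given $Y$ of size $\bn$, apply \eqref{eq:decode} with $\varepsilon:=1/(2|\bn|)$ and $G:=0\oplus H$, where $H\in\cV_X$ and $\|H\|\le1$. The point of $\cW$ nearest to $\iota^\top H$ has norm at most one, so
\[
\langle\iota Y,H\rangle\le\|Y\|_\cW+\varepsilon\|Y\|\le(\rho+1)\|Y\|_\sigma .
\]
Since $\iota$ maps $\cW$ isometrically into $\cV_X$, it follows from \eqref{eq:cone} and \eqref{eq:equiv} that
\[
\|Y\|_\sigma\le\|\cP_{T_{X\oplus0}\cV}(0\oplus\iota Y)\|\le(\rho+1)\|Y\|_\sigma .
\]
The tensor $\iota Y$ has polynomial size. A constant $\omega$ would therefore approximate the spectral norm within the constant factor $(\rho+1)/\omega$ in polynomial time. \qed
\end{proof}

We add three remarks on the scope of these results. First, Theorem~\ref{thm:NP} needs an accuracy that shrinks with the size. For every fixed $\varepsilon$, the spectral norm can be approximated with error $\varepsilon\|Y\|$ in randomized polynomial time \cite{FKKV}.

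Second, sum formats can be easier to approximate than bounded ones. Suppose that all cuts are singletons and that $\{i\}$ occurs $k_i$ times. By compactness of Grassmannians, every element of the format lies in the sum of the ranges of $d$ commuting complex orthogonal projections $P_i$, where $P_i$ acts on mode $i$ with rank at most $k_i$. Since $I-\prod_i(I-P_i)\preceq\sum_iP_i$, the best of $d$ truncated SVDs gives $\omega=1/\sqrt d$ at the origin. We do not decide whether sum formats admit a size-independent constant at every point.

Third, the assumption that $\cV$ is irreducible or bounded cannot simply be dropped, because finite unions of matrix formats are tractable. We do not classify the formats that are neither irreducible nor bounded. Constraints that are not preserved by restrictions, such as symmetry or nonnegativity, are also outside the present setting.

\section{An Application to the Tensor-Train Variety}
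\label{sec:TT}
For the variety studied in \cite{VOV}, the trailing block is explicit, and the classification can be made point by point.

\begin{corollary}
\label{cor:TT}
Let $\cV$ consist of the third-order tensors of TT-rank at most $(k_1,k_2)$, and fix $X\in\cV$ of TT-rank $(r_1,r_2)$. Consider the cones $T_{X\oplus0}\cV$ in all sufficiently large sizes.
\begin{enumerate}
\item[(a)] If $r_1=k_1$ or $r_2=k_2$, then, given orthogonalized decompositions of $X$, the exact projection requires at most one truncated SVD.
\item[(b)] If $r_1<k_1$ and $r_2<k_2$, then $\omega=1-\varepsilon$ cannot be reached in time polynomial in the input length and $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$. Under ETH, no size-independent $\omega>0$ can be reached in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \cite[Proposition~1]{VOV}, a projection is a tensor $Y_\parallel(U_1,V_3)$ of maximal norm, in the notation of that paper. If $r_2=k_2$, then $V_3$ is void, and the squared norm is a constant plus $\|U_1^\top K\|^2$ for an explicit matrix $K$ depending on $X$ and $Y$. A truncated SVD of $K$ maximizes it. The case $r_1=k_1$ is symmetric.

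(b) The ranks of unfoldings add under direct sums. Hence $\cV_X$ consists of the tensors of TT-rank at most $(s_1,s_2):=(k_1-r_1,k_2-r_2)$. This format is nonzero and has multilinear rank at most $(s_1,s_1s_2,s_2)$. By \eqref{eq:cone}, the first claim follows from Proposition~\ref{prop:hard}(b), and the second one from \eqref{eq:equiv} and the hardness of the spectral norm. \qed
\end{proof}

Corollary~\ref{cor:TT} does not determine the best rate at which $\omega$ decays with the size. It shows that, under ETH, some decay as in \eqref{eq:VOV} is unavoidable in polynomial time once both ranks are deficient.

\end{document}
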